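\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Sample-size threshold for the optimal drift optimizer]{A sharp sample-size threshold for the gradient-free optimal drift optimizer in high dimension}
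\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimal drift optimizer of Li, Li, Tadmor and Tr\'elat has a gradient-free discretization, which estimates a Gibbs barycenter from $N$ fresh Gaussian samples at each step of a uniform time grid. We determine the exponential rate at which $N$ must grow with the dimension $d$ for one run of this scheme to localize. The critical size is
$$
\Big(e^{1/4}\sqrt{2+\sqrt2}\Big)^d\approx 2.3726^d .
$$
For any smaller base and large $d$, a run covering at least half of the horizon misses any prescribed point by a fixed fraction of the initial search radius, except with exponentially small probability. This holds for every Borel objective, temperature, step size and initial law. For any larger base and large $d$, the scheme localizes with high probability on all objectives close enough in ratio to an isotropic quadratic, provided that it starts within the search radius, the temperature and step are small, and the number of steps is subexponential. We also find the threshold when the drift is multiplied by a constant gain. The lower bound comes from an entropy contraction inequality that is uniform over objectives.
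\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{intro_sec}

Consider the task of locating, from function values alone, a point
$$
x^*\in\operatorname*{argmin}_{x\in\R^d}f(x),\qquad f_*=f(x^*),
$$
where $f:\R^d\to\R$ need not be convex and $d$ is large.

Li, Li, Tadmor and Tr\'elat \cite{LLTT} approach this task by minimizing
$$
\E\bigg[f(X_T)+\frac{\lambda}{2T}\int_0^T|u_t|^2\dd t\bigg],
\qquad \dd X_t=u_t\dd t+\sqrt{2\beta}\dd B_t .
$$
The optimal feedback is $(a_\lambda(t,x)-x)/(T-t)$. Here $a_\lambda(t,x)$ is the mean of the law $\mathcal N(x,2\beta(T-t)I_d)$ reweighted by $e^{-\alpha_\lambda f}$, and $\alpha_\lambda=T/(2\lambda\beta)$. Under smoothness and integrability assumptions, and if $x^*$ is unique, they prove that the optimal terminal state converges in law to $x^*$ as $\lambda\downarrow0$ \cite[Corollary 3.11]{LLTT}. They also propose a Monte Carlo discretization and leave its analysis open \cite[Section 4]{LLTT}. We ask how far their selection theorem can be extended to that discretization.

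The scheme runs on a grid $t_k=kh$ and stops at $t_K=T-\delta$. It reads
\begin{equation}\label{scheme}
X_{k+1}=X_k+\frac{gh}{T-t_k}(a_k-X_k)+\sqrt{2\beta h}\,\xi_k,
\qquad
a_k=\frac{\sum_{j=1}^N Y_k^j\,e^{-\alpha_\lambda f(Y_k^j)}}{\sum_{j=1}^N e^{-\alpha_\lambda f(Y_k^j)}},
\end{equation}
where $Y_k^j=X_k+\sqrt{2\beta(T-t_k)}\,\zeta_k^j$. The standard Gaussian vectors $\xi_k,\zeta_k^j$ are independent of each other and of $X_0$. The scheme of \cite{LLTT} has $g=1$, and we allow any constant \emph{gain} $g>0$. We call $\sqrt{2\beta Td}$ the \emph{search radius}; it is the typical distance from $X_0$ to the first samples. We say that the scheme \emph{localizes} if $|X_K-x^*|$ is negligible compared with this radius.

Drifts of this type are used in Schr\"odinger--F\"ollmer sampling and optimization \cite{Dai,Huang}, in the control approach of Qiu \cite{Qiu}, and in the zeroth-order method of Zhang \cite{Zhang}. Recent finite-sample guarantees for related barycentric iterations include \cite{FiedlerBorghi,Naldi,Yi}. These results give sufficient conditions for convergence. The closest negative results concern the estimator $a_k$ itself. Importance weights collapse in high dimension \cite{Bengtsson}, and Chatterjee and Diaconis \cite{ChatterjeeDiaconis} show that accurate importance sampling typically needs a sample size exponential in the relative entropy between target and proposal. Naldi et al.\ \cite{Naldi} observe that the sampled barycenter degenerates toward random search at low temperature.

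An inaccurate barycenter may still point in a useful direction, so these results do not decide whether \eqref{scheme} localizes. Counting evaluations does not decide it either, since their number $NK$ is unbounded as $h\to0$. We know of no earlier lower bound for the output of \eqref{scheme} that holds for each individual objective. To state ours, set $\Gamma(v)=v-1-\log v$ and
\begin{equation}\label{def_kappa}
\kappa_g=\frac12\min_{\frac1{2g}<u<1}\bigg\{\frac{u^2}{2gu-1}+\Gamma(1-u)\bigg\}\quad\text{if } g>\tfrac12,
\qquad \kappa_g=+\infty\quad\text{if } g\leq\tfrac12 .
\end{equation}
We prove the following facts. In the first two, $c>0$ depends only on $(g,\kappa)$, and $d$ is large in terms of $(g,\kappa)$.
\begin{enumerate}[label=(\roman*)]
\item If $N\leq e^{\kappa d}$ with $\kappa<\kappa_g$, and $\delta\leq T/2$, then
$$
\sup_{z\in\R^d}\Pbb\Big(|X_K-z|\leq c\sqrt{2\beta Td}\Big)\leq e^{-cd}
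$$
for every Borel $f$, every initial law, and all $\lambda,h,T,\beta$ (Theorem \ref{lower_thm}). In particular, no tuning of these parameters lets one run reduce the distance to $x^*$ by more than a constant factor (Corollary \ref{tuning_cor}).
\item If $N=\lceil e^{\kappa d}\rceil$ with $\kappa>\kappa_g$, the error is $\mathrm O(\sqrt{\beta\delta d})$ with probability at least $1-Ke^{-cd}$, whenever $f-f_*$ is within a factor $1+c$ of an isotropic quadratic. This requires small $\lambda$ and $h$, and a starting point within an explicit multiple of the search radius (Theorem \ref{upper_thm}).
\item For the scheme of \cite{LLTT}, the critical base is $e^{\kappa_1}=e^{1/4}\sqrt{2+\sqrt2}$.
\end{enumerate}
Thus the isotropic quadratic is an easiest objective for \eqref{scheme} at exponential scale, and even it needs exponentially many samples per step. These are statements about this scheme, not about the oracle complexity of minimization.

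A Gaussian computation explains the constant. Divide $X_k-x^*$ by $\sqrt{2\beta(T-t_k)}$ and use the time variable $-\log(T-t)$. Suppose that the rescaled state $Z$ has law $\mathcal N(0,\iota^{-1}I_d)$, and that the sample favored by the weights has law $\mathcal N(vZ,vI_d)$. The mean displacement is then $-uZ$ with $u=1-v$, and its mean square per dimension is $w=u^2/\iota$. The relative entropy of this sample with respect to the proposal is $\frac d2(w+\Gamma(v))$ on average, and a choice among $N$ samples can supply at most $\log N$. Meanwhile the entropy of $Z$ changes at rate $\frac d2(1+\iota-2gu)$. The next proposition finds the smallest budget for which this rate can be nonpositive.

\begin{proposition}[Algebraic warm-up]\label{warmup}
Let $u\in\R$, $v>0$ and $w,\iota\geq0$ satisfy
\begin{equation}\label{three}
w+\Gamma(v)\leq2\kappa,\qquad u^2\leq w\iota,\qquad u\leq1-v .
\end{equation}
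If $2gu\geq1+\iota$, then $\kappa\geq\kappa_g$. For $g>\frac12$, the minimum in \eqref{def_kappa} is attained at a unique point $u_g$. Moreover,
$$
u_1=\frac1{\sqrt2},\qquad \kappa_1=\frac14+\frac12\log(2+\sqrt2).
$$
\end{proposition}

\begin{proof}
We have $u>0$, hence $\iota>0$ and $\frac1{2g}<u<1$. Then $w\geq u^2/\iota\geq u^2/(2gu-1)$. Also $\Gamma(v)\geq\Gamma(1-u)$, because $\Gamma$ decreases on $(0,1]$. This gives $\kappa\geq\kappa_g$. The function minimized in \eqref{def_kappa} is strictly convex and blows up at both endpoints. For $g=1$ its derivative is $u(2u^2-1)(1-u)^{-1}(2u-1)^{-2}$, and its value at $1/\sqrt2$ is $\frac12+\log(2+\sqrt2)$.
\end{proof}

Our main task is to prove \eqref{three}, up to small errors, for an arbitrary objective and an arbitrary law of the state. The first two inequalities are of a familiar kind (see \cite{RussoZou} for entropy bounds on selection). Alone they yield only $\kappa\geq1/(2g^2)$, which reflects the classical bound $\sqrt{2\log N}$ on the mean progress of the best of $N$ Gaussian samples \cite{Beyer}. The third inequality is the new ingredient. It says that the drift can compress the law of the state only by reducing the entropy of the selected sample. It holds because the same function ranks the samples at all starting points.

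\medskip

Section \ref{entropy_sec} establishes the three inequalities. Section \ref{lower_sec} applies them along the scheme to obtain the lower bound. Section \ref{upper_sec} gives the matching examples, and Section \ref{comments_sec} discusses the scope of the results.

\section{Gibbs selection and entropy contraction}\label{entropy_sec}

This section treats a single step, in units where the proposal has covariance $I_d$.

\subsection{Entropy notation and classical tools}

We write $\gamma=\mathcal N(0,I_d)$ and $\|U\|=(\E|U|^2)^{1/2}$. Differential entropy, mutual information and relative entropy are denoted by $H$, $I(\cdot\,;\cdot)$ and $\Ent$. If the probability measure $\mu$ is a function of a random element $\Omega$, we set
$$
\Ent(U\,|\,\Omega;\mu)=\E\big[\Ent\big(\Law(U\,|\,\Omega)\,\big|\,\mu\big)\big].
$$
Probability spaces are enlarged whenever fresh randomness is needed. We use four classical tools.

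\medskip
\paragraph{\bf Information inequalities.}
If $\Omega$ is a function of $\Theta$, the chain rule gives
\begin{equation}\label{chain}
\Ent(U\,|\,\Theta;\mu)=\Ent(U\,|\,\Omega;\mu)+I(U;\Theta\,|\,\Omega).
\end{equation}
Data processing gives, for every measurable set $A$,
\begin{equation}\label{fano}
\Ent(\nu\,|\,\mu)\geq\nu(A)\log\frac1{\mu(A)}-\log2 .
\end{equation}
If $G\sim\gamma$ is independent of $U\in L^2$, then
\begin{equation}\label{capacity}
0\leq I(U;U+\sqrt\eps G)=H(U+\sqrt\eps G)-\frac d2\log(2\pi e\eps)\leq\frac{\|U\|^2}{2\eps}.
\end{equation}
See \cite{CoverThomas} for these facts.

\medskip
\paragraph{\bf Talagrand's inequality.}
The quadratic Wasserstein distance satisfies $W_2^2(\nu,\gamma)\leq2\Ent(\nu\,|\,\gamma)$ \cite{Talagrand}. We apply this conditionally, with a measurable choice of optimal couplings \cite[Corollary 5.22]{VillaniBook}. For any pair $(U,\Omega)$, this produces $G\sim\gamma$, independent of $\Omega$, such that
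\begin{equation}\label{talagrand}
\|U-G\|^2\leq2\Ent(U\,|\,\Omega;\gamma).
\end{equation}

\medskip
\paragraph{\bf Gaussian spectral gap.}
Let $G,G'\sim\gamma$ be independent, let $\varrho\in[0,1]$, and let $\phi\in L^2(\gamma;\R^d)$ have mean zero. The Hermite expansion of $\phi$ gives
\begin{equation}\label{gap}
\big\|\E\big[\phi(\varrho G+\sqrt{1-\varrho^2}\,G')\,\big|\,G\big]\big\|\leq\varrho\,\|\phi(G)\| .
\end{equation}

\medskip
\paragraph{\bf Heat flow.}
Let $U\in L^2$ and $U_\eps=U+\sqrt\eps G$, where $G\sim\gamma$ is independent of all other variables. Denote by $\rho_\eps$ the density of $U_\eps$, by $s_\eps=\nabla\log\rho_\eps$ its score, and by $J(\eps)=\|s_\eps(U_\eps)\|^2$ its Fisher information. Then
\begin{gather}
\E[G\,|\,U_\eps]=-\sqrt\eps\,s_\eps(U_\eps),\qquad
\Cov(G\,|\,U_\eps)=I_d+\eps\nabla^2\log\rho_\eps(U_\eps),\label{tweedie}\\
\frac{\dd}{\dd\eps}H(U_\eps)=\frac12J(\eps),\qquad
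J'(\eps)=-\E\big|\nabla^2\log\rho_\eps(U_\eps)\big|_{\mathrm{HS}}^2 ,\label{debruijn}
\end{gather}
where $|\cdot|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. The identities \eqref{tweedie} follow by differentiating the convolution, as in \cite[Propositions 2.9 and 2.10]{LLTT}. For \eqref{debruijn}, see \cite{PayaroPalomar,Villani00}. In particular, $J$ is nonincreasing, $J(\eps)\leq d/\eps$, and $\nabla^2\log\rho_\eps\geq-\eps^{-1}I_d$.

\subsection{The barycenter as a selected sample}

Fix a Borel function $F:\R^d\to\R$. We use the exponential form of the Gumbel-max representation \cite{Yellott}. A \emph{marked point} is a pair $\hat y=(y,\mathsf e)\in\R^d\times(0,\infty)$, and its \emph{level} is $L(\hat y)=F(y)+\log\mathsf e$. Set
$$
\mu_x=\mathcal N(x,I_d)\otimes\operatorname{Exp}(1),\qquad p=\min(1,d/N).
$$
Under $\mu_x$, the level has a continuous and strictly increasing distribution function. Let $\ell(x)\in(-\infty,+\infty]$ be its $p$-quantile, which is Borel in $x$, and let $A_x=\{L\leq\ell(x)\}$. Then
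\begin{equation}\label{nested}
\mu_x(A_x)=p,\qquad A_x\subset A_{x'}\quad\text{whenever }\ell(x)\leq\ell(x').
\end{equation}

\begin{lemma}\label{selection_lemma}
Let $\hat Y^j=(Y^j,\mathsf e^j)$, $1\leq j\leq N$, be independent with law $\mu_x$, and let $\hat Y=(Y,\mathsf e)$ be the one of lowest level. Then
$$
\E[Y\,|\,Y^1,\dots,Y^N]=\frac{\sum_jY^je^{-F(Y^j)}}{\sum_je^{-F(Y^j)}},
\qquad \Law(\hat Y)\leq N\mu_x,
\qquad \Pbb(\hat Y\notin A_x)\leq e^{-d}.
$$
\end{lemma}

\begin{proof}
Given the $Y^j$, the variables $\exp L(\hat Y^j)$ are independent exponentials with rates $e^{-F(Y^j)}$. Each is the smallest with probability proportional to its rate, which gives the first claim. The second is a union bound. Finally, $\Pbb(\hat Y\notin A_x)=(1-p)^N\leq e^{-d}$.
\end{proof}

We shall need these properties after conditioning on a rare event, so we work with a relaxed version of them. Below, $X$ stands for the current state, $\hat Y$ for the selected sample, and $U$ for the next state.

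\begin{assumption}\label{triple_ass}
The random vectors $X,U\in L^2$ and the random marked point $\hat Y=(Y,\mathsf e)$ satisfy, for a given $\theta\in(0,1)$:
\begin{enumerate}[label=\roman*)]
\item $\Ent(\hat Y\,|\,X;\mu_X)\leq\log N+\theta d$;
\item $\Pbb(\hat Y\notin A_X)\leq\theta$;
\item $\|U-X\|^2\leq\theta^2d$.
\end{enumerate}
\end{assumption}

\subsection{Three inequalities for an arbitrary objective}

Let $b\in(0,\frac14)$ and $\theta=b^6$. With the heat-flow notation for $U$, define
\begin{equation}\label{def_u_iota}
u=\frac1{bd}\int_\theta^{\theta+b}\E\big[(Y-X)\cdot s_\eps(U_\eps)\big]\dd\eps,
\qquad
\iota=\frac1{bd}\int_\theta^{\theta+b}J(\eps)\dd\eps .
\end{equation}
The number $u$ measures, per dimension, the rate at which a displacement along $Y-X$ decreases the smoothed entropy.

\begin{proposition}[Uniform contraction bound]\label{main_prop}
Let $\kappa>0$. There are $C,b_0>0$, depending only on $\kappa$, with the following property. Let $b\leq b_0$, let $d$ be large enough in terms of $(\kappa,b)$, and let $N\leq e^{\kappa d}$. For every Borel $F$ and every triple satisfying Assumption \ref{triple_ass} with $\theta=b^6$, there exist $v>0$ and $w\geq0$ such that
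\begin{equation}\label{three_approx}
w+\Gamma(v)\leq2\kappa+4\theta,\qquad u^2\leq w\iota,\qquad u\leq1-v+C\sqrt b\,(1+\iota).
\end{equation}
\end{proposition}

For the last inequality we construct a nearby state $X'$ with $A_X\subset A_{X'}$. A sample selected from $X$ then lies in a set of probability $p$ as seen from $X'$. Its relative entropy from $X'$ is therefore at least about $\log N$, however it is coupled with $X'$. Excessive contraction would provide a coupling of smaller relative entropy.

Two ideas are borrowed. Controlling a posterior covariance by averaging over the noise level follows Eldan \cite{Eldan}. Building a coupling of small mutual information from a transport to the Gaussian follows Bai, Wu and \"Ozg\"ur \cite{BaiWuOzgur}.

\begin{proof}
The constants $C$ in this proof depend only on $\kappa$.

\smallskip
\emph{Step 1: the first two inequalities.}
Let $V=U+\sqrt\theta G_0$ with a fresh $G_0\sim\gamma$, so that $\|V-X\|^2\leq2\theta d$. Set
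$$
\Omega=(X,V),\qquad \zeta=Y-X,\qquad B=\E[\zeta\,|\,\Omega].
$$
By data processing and \eqref{capacity}, applied to $U-X$ conditionally on $X$, we have $I(\hat Y;V\,|\,X)\leq\theta d/2$. Hence \eqref{chain} gives
\begin{equation}\label{budget}
\Ent(\zeta\,|\,\Omega;\gamma)\leq\Ent(\hat Y\,|\,\Omega;\mu_X)\leq\log N+2\theta d .
\end{equation}
In particular, $\zeta\in L^2$ and $H(\zeta\,|\,\Omega)$ is finite. Define $w$ and $v$ by
$$
\|B\|^2=wd,\qquad H(\zeta\,|\,\Omega)=\frac d2\log(2\pi ev).
$$
Then
\begin{equation}\label{ent_formulas}
\begin{split}
2\Ent(\zeta\,|\,\Omega;\gamma)&=wd+\|\zeta-B\|^2-d-d\log v,\\
2\Ent\big(v^{-1/2}(\zeta-B)\,\big|\,\Omega;\gamma\big)&=v^{-1}\|\zeta-B\|^2-d .
\end{split}
\end{equation}
The second line shows that $\|\zeta-B\|^2\geq vd$. The first line and \eqref{budget} then give $w+\Gamma(v)\leq2\kappa+4\theta$. It follows that $v,w\leq C$, and the first line also gives $\|\zeta\|^2\leq Cd$.

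Apply \eqref{talagrand} to $v^{-1/2}(\zeta-B)$ and expand the square. By the second line of \eqref{ent_formulas}, we obtain $G_1\sim\gamma$, independent of $\Omega$, with
\begin{equation}\label{correlation}
\E[G_1\cdot(\zeta-B)]\geq\sqrt v\,d .
\end{equation}

For $t\in(0,b]$, let $W=V+\sqrt tG$ with a fresh $G\sim\gamma$, and write $s=s_{\theta+t}$ for the score of $W$. The pairs $(\zeta,W)$ and $(\zeta,U_{\theta+t})$ have the same law. Therefore
$$
u=\frac1{bd}\int_0^bP_t\dd t,\qquad P_t=\E[\zeta\cdot s(W)]=\E[B\cdot s(W)].
$$
Since $P_t^2\leq wd\,J(\theta+t)$, the Cauchy--Schwarz inequality gives $u^2\leq w\iota$, as well as
\begin{equation}\label{small_t}
\frac1{bd}\int_0^{b^2}|P_t|\dd t\leq\sqrt{wb\iota}.
\end{equation}
In Steps 2--4 we fix $t\in[b^2,b]$ and bound $P_t$.

\smallskip
\emph{Step 2: a second state.}
Let $m=\lceil b^{-3}\rceil$ and $\Omega^0=\Omega$. Construct $\Omega^i=(X^i,V^i)$, $1\leq i\leq m$, so that $\Omega^0,\dots,\Omega^m$ are independent and identically distributed given $W$. Arrange them by increasing value of $\ell(X^i)$, breaking ties with independent uniform labels. Let $\Omega'=(X',V')$ be the successor of $\Omega^0$ in this list, where the successor of the last element is the first.

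Given $W$ and the ordered list, the rank of $\Omega^0$ is uniform, and so is the rank of $\Omega'$. Moreover, $\Omega'$ is one of $\Omega^1,\dots,\Omega^m$. Consequently,
\begin{gather}
\Law(W,\Omega')=\Law(W,\Omega),\qquad \Pbb\big(\ell(X')<\ell(X)\big)\leq1/m,\label{replica1}\\
\Law(\Omega'\,|\,W,\Omega)\leq m\Law(\Omega\,|\,W).\label{replica2}
\end{gather}

Set $G'=(V'-W)/\sqrt t$, so that $(W,G')$ has the law of $(W,-G)$. By \eqref{tweedie} applied to $V$, we have $\E[G'\,|\,W]=\sqrt t\,s(W)$. Define $\mathfrak r_t$ by
\begin{equation}\label{def_r}
\E[G'\,|\,W,\Omega]=\sqrt t\,s(W)+\mathfrak r_t .
\end{equation}
A probability density bounded by $m$ has squared $L^2$ norm at most $m$. Thus \eqref{replica2} and the Cauchy--Schwarz inequality in each direction give $|\mathfrak r_t|^2\leq m\,|\Cov(G\,|\,W)|_{\mathrm{op}}$. By \eqref{tweedie} and \eqref{debruijn},
\begin{equation}\label{r_bound}
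\|\mathfrak r_t\|^2\leq m\Big(1+t\sqrt{-J'(\theta+t)}\Big).
\end{equation}

Next, \eqref{chain}, \eqref{replica1} and \eqref{replica2} yield
$$
\Ent(G'\,|\,W,\Omega;\gamma)=I(G;W)+I(G';\Omega\,|\,W)\leq H(W)-H(V)+\log m\leq\frac{bd\iota}2+\log m .
$$
By \eqref{talagrand} we can write
\begin{equation}\label{def_R}
G'=G''+R,\qquad \|R\|^2\leq bd\iota+2\log m,
\end{equation}
where $G''\sim\gamma$ is independent of $(W,\Omega)$. The variables $\Omega,G,G''$ are then independent. Hence $M=(G+G'')/\sqrt2$ has law $\gamma$ and is independent of $\Omega$. We set
\begin{equation}\label{def_Delta}
\Delta=V'-V=\sqrt t\,(G+G')=\sqrt{2t}\,M+\sqrt t\,R,
\qquad \Theta=(\Omega,W,\Omega',G'').
\end{equation}
All the vectors in \eqref{def_Delta} are functions of $\Theta$.

\smallskip
\emph{Step 3: recoupling the selected sample.}
Let $\varrho=\sqrt{2tv}$, and take $b_0$ so small that $\varrho^2\leq\frac12$. With a fresh $G_2\sim\gamma$, set $G^\sharp=\varrho M+\sqrt{1-\varrho^2}\,G_2$. Using fresh randomness, draw $\hat Y^\sharp$ from the kernel $\Law(\hat Y\,|\,\Omega,G_1)$ evaluated at $(\Omega,G^\sharp)$, and put $\zeta^\sharp=Y^\sharp-X$. Then $(\Omega,G^\sharp,\hat Y^\sharp)$ has the law of $(\Omega,G_1,\hat Y)$. By data processing,
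$$
I(\hat Y^\sharp;\Theta\,|\,\Omega)\leq I(G^\sharp;\Theta\,|\,\Omega)=-\frac d2\log(1-\varrho^2)\leq tvd+Ct^2d .
$$
We have $\log(\mathrm d\mu_x/\mathrm d\mu_{x'})(\hat y)=\frac12|x'-x|^2-(x'-x)\cdot(y-x)$. Together with \eqref{chain} and \eqref{budget}, this gives
\begin{equation}\label{ent_upper}
\Ent(\hat Y^\sharp\,|\,\Theta;\mu_{X'})\leq\log N+(2\theta+tv+Ct^2)d+\frac12\|X'-X\|^2-\E[(X'-X)\cdot\zeta^\sharp].
\end{equation}

On the other hand, \eqref{nested}, \eqref{replica1} and Assumption \ref{triple_ass} give $\Pbb(\hat Y^\sharp\notin A_{X'})\leq\theta+1/m$. Apply \eqref{fano} to $A_{X'}$, conditionally on $\Theta$. Since $\log N-\log d\leq\log(1/p)\leq\kappa d$, we get
\begin{equation}\label{ent_lower}
\Ent(\hat Y^\sharp\,|\,\Theta;\mu_{X'})\geq\log N-\log(2d)-(\theta+1/m)\kappa d .
\end{equation}
The terms $\log N$ cancel between \eqref{ent_upper} and \eqref{ent_lower}. By \eqref{replica1},
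$$
\|X'-X-\Delta\|\leq2\|V-X\|\leq3b^3\sqrt d,\qquad \|\Delta\|\leq2\sqrt{td},
$$
so replacing $X'-X$ by $\Delta$ costs at most $Cb^3d$. Each of $\theta$, $1/m$, $b^3$ and $t^2$ is at most $bt$. We conclude that
\begin{equation}\label{swap}
\E[\Delta\cdot\zeta^\sharp]\leq\frac12\|\Delta\|^2+tvd+Cbtd+\log(2d).
\end{equation}

\smallskip
\emph{Step 4: the terms of \eqref{swap}.}
Both $G$ and $B$ are functions of $(W,\Omega)$, and $\E[G\cdot B]=0$. Also $\E[G\cdot s(W)]\leq0$ by \eqref{tweedie}. Hence \eqref{def_r} gives
\begin{gather}
\frac12\|\Delta\|^2=t\big(d+\E[G\cdot G']\big)\leq td+t\sqrt d\,\|\mathfrak r_t\|,\label{term1}\\
\E[\Delta\cdot B]=tP_t+\sqrt t\,\E[\mathfrak r_t\cdot B]\geq tP_t-C\sqrt{td}\,\|\mathfrak r_t\|.\label{term2}
\end{gather}
The centered vector $M-\varrho G^\sharp$ is independent of $(\Omega,G^\sharp,\hat Y^\sharp)$. By \eqref{correlation},
\begin{equation}\label{term3}
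\sqrt{2t}\,\E[M\cdot(\zeta^\sharp-B)]=\sqrt{2t}\,\varrho\,\E[G_1\cdot(\zeta-B)]\geq2tvd .
\end{equation}
Finally, let $\phi(\Omega,G_1)=\E[\zeta-B\,|\,\Omega,G_1]$. This function has mean zero in its second variable, and $\E[\zeta^\sharp-B\,|\,\Theta]=\E[\phi(\Omega,G^\sharp)\,|\,\Omega,M]$. Applying \eqref{gap} conditionally on $\Omega$ gives
\begin{equation}\label{term4}
\sqrt t\,\big|\E[R\cdot(\zeta^\sharp-B)]\big|\leq\sqrt t\,\varrho\,\|R\|\,\|\zeta-B\|\leq Ct\sqrt d\,\|R\| .
\end{equation}
Insert \eqref{term1}--\eqref{term4} into \eqref{swap} and divide by $td$. Using \eqref{def_R} and $t\geq b^2$, we obtain
\begin{equation}\label{pointwise}
\frac{P_t}d\leq1-v+Cb+C\sqrt{b\iota}
+C\bigg[\frac{\log(2d)}{b^2d}+\sqrt{\frac{\log m}d}+\frac{\|\mathfrak r_t\|}{b\sqrt d}\bigg].
\end{equation}

\smallskip
\emph{Step 5: averaging over $t$.}
Since $\int_0^b-J'(\theta+t)\dd t\leq J(\theta)\leq d/\theta$, the bound \eqref{r_bound} implies
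$$
\frac1b\int_{b^2}^b\|\mathfrak r_t\|^2\dd t\leq m\big(1+\sqrt{d/\theta}\big).
$$
The average of the bracket in \eqref{pointwise} is therefore at most $b$ once $d$ is large in terms of $b$. Integrating \eqref{pointwise} over $[b^2,b]$ and adding \eqref{small_t} proves the last inequality of \eqref{three_approx}.
\end{proof}

\begin{corollary}[Contraction deficit]\label{deficit_cor}
Let $g>0$ and $0<\kappa<\kappa_g$. There exist $b\in(0,\frac14)$ and $d_1$, depending only on $(g,\kappa)$, such that
$$
gu\leq\frac12+\frac{1-2b}2\,\iota-b
$$
whenever $d\geq d_1$, $N\leq e^{\kappa d}$, and Assumption \ref{triple_ass} holds with $\theta=b^6$.
\end{corollary}

\begin{proof}
It suffices to show that, for small $b$, the inequality holds for all numbers $u\in\R$, $v>0$ and $w,\iota\geq0$ satisfying \eqref{three_approx}. Suppose that it fails along a sequence $b\to0$. The numbers $w$ are bounded, and the numbers $v$ stay in a compact subset of $(0,\infty)$. Since $\iota/4\leq gu\leq g\sqrt{w\iota}$, the numbers $\iota$ and $u$ are bounded too. A limit point satisfies \eqref{three} and $2gu\geq1+\iota$, which contradicts Proposition \ref{warmup}.
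\end{proof}

\section{Below the threshold: failure for every objective}\label{lower_sec}

We now condition the scheme on ending near a given point. The rescaled state must then have a bounded second moment per dimension, whereas Corollary \ref{deficit_cor} forces its entropy to keep growing.

\subsection{Rescaling and conditional moments}

Fix a target $z\in\R^d$. Replacing $X_k$ by $(X_k-z)/\sqrt{2\beta T}$ and $t$ by $t/T$, we may assume that $z=0$ and $T=2\beta=1$. Put $\tau_k=1-kh$, $\eta_k=h/\tau_k$ and $Z_k=X_k/\sqrt{\tau_k}$. Then \eqref{scheme} becomes
\begin{equation}\label{rescaled}
X_{k+1}=X_k+\frac{gh}{\sqrt{\tau_k}}D_k+\sqrt h\,\xi_k,
\qquad
Z_{k+1}=\frac{Z_k+g\eta_kD_k+\sqrt{\eta_k}\,\xi_k}{\sqrt{1-\eta_k}},
\end{equation}
the second form being used when $\tau_{k+1}>0$. Here $D_k$ is the average of the $\zeta_k^j$ with weights proportional to $e^{-F_k(Z_k+\zeta_k^j)}$, where, in the original units,
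\begin{equation}\label{def_Fk}
F_k(y)=\alpha_\lambda f\big(z+\sqrt{2\beta(T-t_k)}\,y\big).
\end{equation}
Throughout this section $N\leq e^{\kappa d}$, and the constants $C$ depend only on $(g,\kappa)$.

\begin{lemma}\label{moment_lemma}
Let $\mathcal E$ be an event with $\Pbb(\mathcal E)\geq e^{-d/2}$. With norms taken under $\Qbb=\Pbb(\,\cdot\,|\,\mathcal E)$, we have, for $k<K$,
$$
\|D_k\|+\|\xi_k\|\leq C\sqrt d,\qquad \|X_K-X_k\|\leq C\sqrt{\tau_kd}.
$$
\end{lemma}

\begin{proof}
If $G^1,\dots,G^n$ have law $\gamma$ under $\Pbb$ and $n\leq N$, Jensen's inequality gives
$$
\E_\Qbb\max_j|G^j|^2\leq4\log\E_\Qbb\sum_je^{|G^j|^2/4}\leq4\log\big(e^{d/2}N2^{d/2}\big)\leq Cd .
$$
Apply this to the family $(\zeta_k^j)_j$, to $\xi_k$, and to $(K-k)^{-1/2}(\xi_k+\dots+\xi_{K-1})$. Since $\sum_{i=k}^{K-1}h/\sqrt{\tau_i}\leq2\sqrt{\tau_k}$ and $(K-k)h\leq\tau_k$, both claims follow.
\end{proof}

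The next lemma disposes of coarse grids and early stopping.

\begin{lemma}\label{floor_lemma}
Let $\delta\leq\frac12$ and $c>0$. If the event $\mathcal E=\{|X_K|\leq c\sqrt d\}$ has probability at least $e^{-d/2}$, then $\delta+h\leq Cc^2$.
\end{lemma}

\begin{proof}
Let $\tau=\tau_{K-1}=\delta+h$ and $n=\lceil\sigma\tau/h\rceil$, where $\sigma\in(0,\frac12]$ is chosen below. Since $\sigma\tau\leq\frac12\leq Kh$, we have $n\leq K$. Let $\Xi$ be the sum of the last $n-1$ drift terms $ghD_k/\sqrt{\tau_k}$. Under $\Qbb=\Pbb(\,\cdot\,|\,\mathcal E)$, Lemma \ref{moment_lemma} gives $\|\Xi\|\leq C\sigma\sqrt{\tau d}$.

Under $\Pbb$, the vector $X_K-\Xi$ is the sum of a vector with law $\mathcal N(0,nhI_d)$ and an independent vector. Its density is thus at most $(2\pi\sigma\tau)^{-d/2}$. A ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$, so
$$
\Pbb\Big(|X_K-\Xi|\leq\tfrac15\sqrt{\sigma\tau d}\Big)\leq(\sqrt e/5)^d\leq e^{-d}.
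$$
The same event has $\Qbb$-probability at most $e^{-d/2}\leq\frac34$. Hence
$$
\tfrac1{10}\sqrt{\sigma\tau d}\leq\|X_K-\Xi\|\leq c\sqrt d+C\sigma\sqrt{\tau d}.
$$
Choosing $\sigma$ with $C\sqrt\sigma\leq\frac1{20}$ gives $\tau\leq400c^2/\sigma$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{lower_thm}
Let $g>0$ and $0<\kappa<\kappa_g$. There exist $c>0$ and $d_0$, depending only on $(g,\kappa)$, such that the following holds for $d\geq d_0$ and $N\leq e^{\kappa d}$. For every Borel $f:\R^d\to\R$, all $T,\beta,\lambda>0$, every uniform grid with $0\leq\delta\leq T/2$, and every law of $X_0$, the scheme \eqref{scheme} satisfies
$$
\sup_{z\in\R^d}\Pbb\Big(|X_K-z|\leq c\sqrt{2\beta Td}\Big)\leq e^{-cd}.
$$
The same is true if $f$ and $\lambda$ depend deterministically on the step $k$.
\end{theorem}

\begin{proof}
We use the normalization \eqref{rescaled} and allow the $F_k$ to be arbitrary Borel functions. Take $b$ and $\theta=b^6$ from Corollary \ref{deficit_cor}. They depend only on $(g,\kappa)$, so the constants $C$ may depend on them. We shall choose a large $S\geq1$ and then a small $c\leq\theta$. The constants $C$ depend on neither $S$ nor $c$.

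Suppose that $\mathcal E=\{|X_K|\leq c\sqrt d\}$ has probability greater than $e^{-cd}$. From now on, all norms, expectations and entropies refer to
$$
\Qbb=\Pbb(\,\cdot\,|\,\mathcal E)\leq e^{cd}\,\Pbb .
$$

\smallskip
\emph{Step 1: a time window.}
By Lemma \ref{floor_lemma}, $\delta+h\leq Cc^2$. If $c$ is small in terms of $S$, there is therefore a first index $n<K$ with $\tau_n\leq e^{-S}$, and $\tau_n\geq e^{-S}/2\geq c^2$. The sequence $\eta_k$ is increasing, and $\prod_{k<n}(1-\eta_k)=\tau_n$. For small $c$ it follows that
\begin{equation}\label{window}
\bar\eta:=\eta_{n-1}\leq Cc^2e^S\leq\frac12,\qquad \frac S2\leq\sum_{k<n}\eta_k\leq2S .
\end{equation}
Lemma \ref{moment_lemma} gives $\|X_k\|\leq(c+C\sqrt{\tau_k})\sqrt d$. Together with \eqref{rescaled}, this yields
\begin{equation}\label{Z_moments}
\|Z_k\|\leq C\sqrt d\quad(k\leq n),\qquad \|Z_{k+1}-Z_k\|\leq C\sqrt{\eta_kd}\quad(k<n).
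\end{equation}
Let $H_k(\eps)$ and $J_k(\eps)$ be the entropy and the Fisher information of $Z_k+\sqrt\eps G$, and set
$$
\Phi_k=\frac1{bd}\int_\theta^{\theta+b}H_k(\eps)\dd\eps,\qquad
\iota_k=\frac1{bd}\int_\theta^{\theta+b}J_k(\eps)\dd\eps\in[0,1/\theta].
$$
By \eqref{capacity} and \eqref{Z_moments}, there is $C_0=C_0(g,\kappa)$ such that
\begin{equation}\label{Phi_upper}
\Phi_n-\Phi_0\leq C_0 .
\end{equation}

\smallskip
\emph{Step 2: the selected samples under $\Qbb$.}
Fix $k<n$. Attach independent exponential marks to the points $Z_k+\zeta_k^j$, and let $\hat Y_k=(Y_k,\mathsf e_k)$ be the marked point of lowest level for $F_k$. We check Assumption \ref{triple_ass} for $(X,\hat Y,U)=(Z_k,\hat Y_k,Z_{k+1})$.

By Lemma \ref{selection_lemma}, the $\Qbb$-law of $(Z_k,\hat Y_k)$ has density at most $e^{cd}N$ with respect to $\Pbb(Z_k\in\mathrm dx)\,\mu_x(\mathrm d\hat y)$. The chain rule gives $\Ent(\hat Y_k\,|\,Z_k;\mu_{Z_k})\leq\log N+cd$, which implies i). The same lemma gives $\Qbb(\hat Y_k\notin A_{Z_k})\leq e^{-d/2}$, which implies ii) for large $d$. Condition iii) follows from \eqref{window} and \eqref{Z_moments} for small $c$.

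The event $\mathcal E$ does not involve the marks, so under $\Qbb$ they are still independent exponentials, independent of the scheme. By the first claim of Lemma \ref{selection_lemma}, we may replace $Y_k-Z_k$ by $D_k$ in \eqref{def_u_iota}. Write $W_\eps=Z_{k+1}+\sqrt\eps G$, with density $\rho_\eps$ and score $s_\eps$. Corollary \ref{deficit_cor} gives
\begin{equation}\label{deficit}
\frac g{bd}\int_\theta^{\theta+b}\E[D_k\cdot s_\eps(W_\eps)]\dd\eps\leq\frac12+\frac{1-2b}2\,\iota_{k+1}-b .
\end{equation}

\smallskip
\emph{Step 3: the noise under $\Qbb$.}
We have $\Ent(\Qbb\,|\,\Pbb)\leq cd$. Under $\Pbb$, each $\xi_k$ is independent of $X_0$ and of the variables of the earlier steps, and these determine $Z_k$. The chain rule along the steps and \eqref{chain} therefore give $\sum_{k<n}\Ent(\xi_k\,|\,Z_k;\gamma)\leq cd$. By \eqref{talagrand},
\begin{equation}\label{noise}
\xi_k=\xi_k^0+R_k,\qquad \sum_{k<n}\|R_k\|^2\leq2cd,
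\end{equation}
where $\xi_k^0$ has law $\gamma$ and is independent of $Z_k$ under $\Qbb$.

\smallskip
\emph{Step 4: entropy growth.}
Fix $k<n$ and $\eps\in[\theta,\theta+b]$. Write $\eta=\eta_k$ and $\eta'=(1-2b)\eta$, and set
$$
\Xi=\frac{g\eta D_k+\sqrt\eta\,R_k}{\sqrt{1-\eta}},
\qquad\text{so that}\qquad
W_\eps-\Xi=\frac{Z_k+\sqrt\eta\,\xi_k^0+\sqrt{(1-\eta)\eps}\,G}{\sqrt{1-\eta}} .
$$
Since $\eps\leq2b$ and $H_k$ is increasing,
\begin{equation}\label{growth1}
H(W_\eps-\Xi)=H_k\big(\eps+\eta(1-\eps)\big)-\frac d2\log(1-\eta)\geq H_k(\eps+\eta')+\frac{\eta d}2 .
\end{equation}
For an upper bound we compare entropy with cross-entropy, as in \cite{PolyanskiyWu}. Using $\nabla^2\log\rho_\eps\geq-\eps^{-1}I_d$, we get
\begin{equation}\label{growth2}
\begin{split}
H(W_\eps-\Xi)&\leq-\E\log\rho_\eps(W_\eps-\Xi)
\leq H_{k+1}(\eps)+\E[\Xi\cdot s_\eps(W_\eps)]+\frac{\|\Xi\|^2}{2\eps}\\
&\leq H_{k+1}(\eps)+g\eta\,\E[D_k\cdot s_\eps(W_\eps)]+C\big(\eta^2d+\sqrt{\eta d}\,\|R_k\|\big).
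\end{split}
\end{equation}
The last line uses $\|s_\eps(W_\eps)\|^2\leq d/\theta$, $\|D_k\|^2\leq Cd$ and $\|R_k\|^2\leq d$.

By \eqref{debruijn}, $H_k(\eps+\eta')\geq H_k(\eps)+\frac{\eta'}2J_k(\eps+\eta')$. Moreover,
$$
\int_\theta^{\theta+b}J_k(\eps+\eta')\dd\eps\geq bd\,\iota_k-\frac{\eta'd}\theta .
$$
We now combine \eqref{growth1} and \eqref{growth2}, average over $\eps$, and apply \eqref{deficit}. The result is
$$
\Phi_{k+1}-\Phi_k\geq b\eta_k+\frac{1-2b}2\,\eta_k(\iota_k-\iota_{k+1})-C\Big(\eta_k^2+\sqrt{\eta_k/d}\,\|R_k\|\Big).
$$
Because $\eta_k$ increases, summation by parts gives $\sum_{k<n}\eta_k(\iota_k-\iota_{k+1})\geq-\bar\eta/\theta$. Summing over $k<n$, and using \eqref{window}, \eqref{noise} and the Cauchy--Schwarz inequality, we find
$$
\Phi_n-\Phi_0\geq\frac{bS}2-C\big(Sc^2e^S+\sqrt{Sc}\big).
$$
Choose $S$ with $bS/2\geq C_0+2$, and then $c$ so small that the last term is at most $1$ and the earlier requirements hold. This contradicts \eqref{Phi_upper}.
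\end{proof}

One might try to evade Theorem \ref{lower_thm} by taking $\beta T$ small. The scheme then travels too little to reach the target.

\begin{corollary}[Limit of parameter tuning]\label{tuning_cor}
Under the assumptions of Theorem \ref{lower_thm}, there is $c'>0$, depending only on $(g,\kappa)$, such that for every deterministic starting point $x_0$ and every $z\in\R^d$,
$$
\Pbb\big(|X_K-z|\leq c'|x_0-z|\big)\leq e^{-c'd}.
$$
\end{corollary}

\begin{proof}
Normalize as before, and let $C$ be the constant of Lemma \ref{moment_lemma}. That lemma, with $k=0$, shows that the event $\{|X_K-x_0|>C\sqrt d\}$ has probability less than $e^{-d/2}$. If $|x_0|>2C\sqrt d$, then $|X_K|>|x_0|/2$ outside this event. Otherwise $c\sqrt d\geq c|x_0|/(2C)$, and Theorem \ref{lower_thm} applies.
\end{proof}

\section{Above the threshold: nearly quadratic objectives}\label{upper_sec}

We show that $\kappa_g$ cannot be increased in Theorem \ref{lower_thm}. Fix $g>\frac12$ and $\kappa>\kappa_g$, let $N=\lceil e^{\kappa d}\rceil$, and set
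$$
r=r_g=(2gu_g-1)^{-1/2}.
$$
For $g=1$ we have $r^2=1+\sqrt2$. The sphere of radius $r\sqrt d$ will act as a barrier for the rescaled state. All constants depend only on $(g,\kappa)$. We use repeatedly that, by Markov's inequality, $N$ standard Gaussian vectors satisfy
\begin{equation}\label{max_norm}
\Pbb\Big(\max_j|\zeta^j|^2>Cd\Big)\leq N2^{d/2}e^{-Cd/4}\leq e^{-d}
\end{equation}
for a suitable $C$.

\begin{lemma}[Inward drift on a shell]\label{shell_lemma}
There is $\eps\in(0,r^2]$ such that the following holds for large $d$. Let $F$ be Borel, and assume that
$$
A|y|^2\leq F(y)\leq(1+\eps)A|y|^2\quad(y\in\R^d),\qquad A\geq1/\eps,\qquad r^2d\leq|x|^2\leq(r^2+\eps)d .
$$
Let $D$ be the average of independent $\zeta^1,\dots,\zeta^N\sim\gamma$ with weights proportional to $e^{-F(x+\zeta^j)}$. Then, with probability at least $1-e^{-\eps d}$,
\begin{equation}\label{inward}
2g\,x\cdot D+|x|^2+d\leq-\eps d .
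\end{equation}
\end{lemma}

\begin{proof}
For $v\in(0,1)$, define
$$
\Lambda(v)=\tfrac12\big((1-v)^2r^2+\Gamma(v)\big),\qquad q(v)=v^2r^2+v,\qquad \nu_v=\mathcal N(vx,vI_d).
$$
With $\gamma_x=\mathcal N(x,I_d)$, a direct computation gives
\begin{equation}\label{likelihood}
\log\frac{\mathrm d\nu_v}{\mathrm d\gamma_x}(y)=\Lambda(v)d-\frac{1-v}{2v}\big(|y|^2-q(v)d\big)+\frac{1-v}2\big(|x|^2-r^2d\big).
\end{equation}
The function $\Lambda$ is strictly decreasing, blows up at $0$, and equals $\kappa_g$ at $v_g=1-u_g$. Fix the point $v<v_g$ with $\Lambda(v)=\kappa$, and set
$$
q=q(v),\qquad \omega=\tfrac12(v_g-v)r^2,\qquad \sigma=\frac{\omega^2}{8r^2}.
$$
We take $\eps$ small in terms of these numbers, and write $Y^j=x+\zeta^j$.

We first find a sample of small norm. Fix $v'\in(v,1)$ with $q(v')<q+\sigma$. Under $\nu_{v'}$, the variable $|y|^2$ has mean within $\eps d$ of $q(v')d$ and variance $\mathrm O(d)$. The shell $\{\,||y|^2-q(v')d|\leq2\eps d\,\}$ thus has $\nu_{v'}$-measure at least $\frac12$ for large $d$. By \eqref{likelihood}, its $\gamma_x$-measure is at least $\frac12e^{-(\Lambda(v')+C\eps)d}$. This exceeds $d/N$ for small $\eps$ and large $d$, since $\Lambda(v')<\kappa$. Hence some sample satisfies $|Y^j|^2\leq(q+\sigma)d$, except with probability $e^{-d}$. In that case the samples with $|Y^j|^2>(q+2\sigma)d$ have total normalized weight at most
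$$
N\exp\big(-A\big[\sigma-\eps(q+\sigma)\big]d\big)\leq Ne^{-\sigma d/(2\eps)}\leq e^{-d}.
$$

Next we show that all samples of small norm are displaced inward. Let
$$
\mathcal B=\big\{y\ :\ |y|^2\leq(q+2\sigma)d,\ \ x\cdot y\geq v|x|^2+\omega d\big\}.
$$
On $\mathcal B$, the right-hand side of \eqref{likelihood} is at least $(\kappa-\sigma/v)d$. The Gaussian tail bound and $|x|^2\leq2r^2d$ give $\nu_v(\mathcal B)\leq e^{-\omega^2d/(4vr^2)}=e^{-2\sigma d/v}$. The probability that some sample lies in $\mathcal B$ is therefore at most $N\gamma_x(\mathcal B)\leq2e^{-\sigma d/v}$.

Outside these two exceptional events and the one in \eqref{max_norm}, we have
$$
x\cdot D\leq-(1-v)|x|^2+\omega d+Cde^{-d}.
$$
By the definitions of $r$ and $\omega$, we have $1-2g(1-v)=-(1+4g\omega)/r^2$. Since $|x|^2\geq r^2d$, it follows that
$$
2g\,x\cdot D+|x|^2+d\leq-2g\omega d+Cde^{-d}.
$$
This proves the lemma for small $\eps$ and large $d$.
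\end{proof}

\begin{theorem}\label{upper_thm}
Let $g>\frac12$ and $\kappa>\kappa_g$. There exist $c>0$ and $d_0$, depending only on $(g,\kappa)$, such that the following holds for $d\geq d_0$ and $N=\lceil e^{\kappa d}\rceil$. Let $f$ be Borel and satisfy, for some $\chi>0$,
\begin{equation}\label{near_quadratic}
\chi|y-x^*|^2\leq f(y)-f_*\leq(1+c)\chi|y-x^*|^2\qquad(y\in\R^d).
\end{equation}
Assume that $\delta>0$, $h\leq c\delta$, $\lambda\leq c\chi T\delta$ and $|X_0-x^*|\leq r_g\sqrt{2\beta Td}$. Then, with probability at least $1-Ke^{-cd}$, the scheme \eqref{scheme} satisfies
$$
|X_k-x^*|\leq2r_g\sqrt{\beta(T-t_k)d}\qquad\text{for all }0\leq k\leq K .
$$
\end{theorem}

\begin{proof}
We may assume $f_*=0$. We use \eqref{rescaled} with $z=x^*$, take $\eps$ from Lemma \ref{shell_lemma}, and let $c\leq\min(\eps,\frac12)$. Then $\eta_k\leq c$, and the functions \eqref{def_Fk} satisfy the hypothesis of that lemma with $A=\chi T(T-t_k)/\lambda\geq1/c$. It suffices to prove that $|Z_k|^2\leq(r^2+\eps)d$ for all $k$.

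Call $k$ \emph{active} if $r^2d\leq|Z_k|^2\leq(r^2+\eps)d$. Set
$$
\tilde\eta_k=\frac{\eta_k}{1-\eta_k},\qquad
M_k=\frac{2\sqrt{\eta_k}}{1-\eta_k}\,Z_k\cdot\xi_k\,\mathbf 1_{\{k\text{ active}\}}-\frac\eps2\tilde\eta_kd .
$$
Given the past, the first term of $M_k$ is a centered Gaussian with variance at most $16r^2\tilde\eta_kd$. With $\vartheta=\eps/(16r^2)$, the process $\exp(\vartheta\sum_{k=j}^lM_k)$ is thus a supermartingale in $l$, for each $j$. Its maximal inequality shows that
\begin{equation}\label{martingale}
\sum_{k=j}^lM_k\leq\frac{\eps d}2\qquad\text{for all }0\leq j\leq l<K,
\end{equation}
except with probability $Ke^{-\vartheta\eps d/2}$. We further require, for every $k<K$, that $|D_k|^2\leq Cd$, that $|\xi_k|^2\leq(1+\eps/4)d$, and that \eqref{inward} hold for $(Z_k,D_k)$ if $k$ is active. By \eqref{max_norm}, the chi-square tail bound and Lemma \ref{shell_lemma}, all these conditions hold with probability at least $1-Ke^{-cd}$, for small $c$ and large $d$.

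Work on this event. If $k$ is active, squaring \eqref{rescaled} gives
\begin{align*}
|Z_{k+1}|^2-|Z_k|^2
&=M_k+\tilde\eta_k\Big(\frac{\eps d}2+|Z_k|^2+2gZ_k\cdot D_k+\big|\xi_k+g\sqrt{\eta_k}D_k\big|^2\Big)\\
&\leq M_k+\tilde\eta_kd\Big(-\frac\eps4+C\sqrt c\Big)\leq M_k
\end{align*}
for small $c$. If $|Z_k|^2<r^2d$, then $|Z_{k+1}|^2\leq(r^2+C\sqrt c)d\leq(r^2+\eps/2)d$.

Suppose that $l+1$ is the first index with $|Z_{l+1}|^2>(r^2+\eps)d$. Then $l$ is active. Let $j,\dots,l$ be the longest run of active indices ending at $l$. Either $j=0$ or $|Z_{j-1}|^2<r^2d$, and in both cases $|Z_j|^2\leq(r^2+\eps/2)d$. Now \eqref{martingale} gives $|Z_{l+1}|^2\leq(r^2+\eps)d$, a contradiction.
\end{proof}

\begin{remark}[Local minima and low temperature]
Condition \eqref{near_quadratic} allows infinitely many nonglobal local minima. An example is $f(y)=|y|^2(1+c\sin^2|y|^2)$, which also satisfies the assumptions of \cite{LLTT}. Note also that $N$ does not depend on $\lambda$. For quadratic $f$, the relative entropy between the reweighted law and the Gaussian proposal diverges as $\lambda\downarrow0$. The threshold for localization is therefore a different quantity from the sample size of \cite{ChatterjeeDiaconis}.
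\end{remark}

\begin{corollary}[Sharp threshold]\label{threshold_cor}
Let $g>0$ and $N=\lceil e^{\kappa d}\rceil$, with $\kappa\in(0,\infty)$ and $\kappa\neq\kappa_g$. One can choose, in each dimension, a Borel objective with minimizer $x^*$, an initial law, and parameters with $\delta\leq T/2$ such that
$$
\frac{|X_K-x^*|}{\sqrt{2\beta Td}}\longrightarrow0\quad\text{in probability as }d\to\infty
$$
if and only if $\kappa>\kappa_g$. In that case one can take $f(y)=|y-x^*|^2$.
\end{corollary}

\begin{proof}
If $\kappa<\kappa_g$, apply Theorem \ref{lower_thm} with an exponent in $(\kappa,\kappa_g)$. If $\kappa>\kappa_g$, apply Theorem \ref{upper_thm} with any admissible starting point, $\delta=T/d$, $h=T/d^2$ and $\lambda=T^2/d^2$.
\end{proof}

\section{Conclusion and further comments}\label{comments_sec}

The exact drift of \cite{LLTT} selects a unique global minimizer as the temperature vanishes. In high dimension, its gradient-free discretization loses this property on every objective when $\frac1d\log N$ stays below $\frac14+\frac12\log(2+\sqrt2)$ by a fixed margin, and the isotropic quadratic shows that this constant is optimal. Refining the grid or lowering the temperature cannot make up for the missing samples.

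\medskip
\paragraph{\bf Role of the gain.}
The control criterion prescribes $g=1$. Since $u^2/(2gu-1)\geq g^{-2}$, we have $\kappa_g>1/(2g^2)$, so no fixed gain avoids an exponential sample size. Testing \eqref{def_kappa} with $u=1/g$ gives $\kappa_g=\mathrm O(g^{-2})$ as $g\to\infty$. On the objectives \eqref{near_quadratic}, a larger gain therefore brings the critical base arbitrarily close to $1$. Gains that grow with $d$ are outside our analysis.

\medskip
\paragraph{\bf Other modifications of the scheme.}
Theorem \ref{lower_thm} covers deterministic annealing of $\lambda$. Since the initial law is arbitrary, a union bound also covers up to $e^{cd/2}$ successive runs with the same value of $\beta T$, each started from earlier outputs. The theorem does not rule out progress through restarts with decreasing $\beta T$. It concerns the last iterate, and the proof uses a uniform grid, fresh samples, and a temperature that does not depend on the state. The last restriction enters through the nesting \eqref{nested}.

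\medskip
\paragraph{\bf The critical window.}
The constants $c$ and $d_0$ were not optimized, and we make no claim at $\kappa=\kappa_g$ or in small dimension. It remains open to find the lower-order corrections to the critical value $\kappa_gd$ of $\log N$, and to decide whether the isotropic quadratic is still an easiest objective at that finer scale.

\end{document}
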